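# Metric Regularity Is Equivalent to Lipschitz Stability of the Nash Bargaining Solution in Smooth Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider unconstrained multiobjective problems whose objectives are convex and have locally Lipschitz gradients. We prove that the convex hull of the gradients is metrically regular at a weakly efficient point if and only if, near that point, the Nash bargaining solution is a single-valued Lipschitz function of the status quo and of a linear perturbation common to all objectives. Both properties are equivalent to a stable form of sharp efficiency of order two. Neither strong convexity nor a rank condition is needed. If the Nash product is replaced by any other concave power mean of the gains, the equivalence fails, already for three objectives in two variables. It extends to every closed, convex, pointed ordering cone with nonempty interior, with a self-concordant barrier in place of the product.

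**Keywords** Multiobjective optimization problem · Metric regularity · Sharp efficiency · Tilt stability · Nash bargaining solution · Lipschitz retraction

**Mathematics Subject Classification** 49J53 · 49K40 · 90C29 · 90C31

## 1 Introduction

Growth conditions are among the main tools in the stability theory of multiobjective optimization. The weak sharp minima of Burke and Ferris [1] were carried over to vector-valued functions by Bednarczuk [2], who used them to obtain Hölder estimates for the solutions of perturbed problems. For a function $F=(f_1,\dots,f_m)$ with convex differentiable components, Bianchi, Kassay and Pini [3] related this notion to the map
$$H_F(x)=\operatorname{conv}(\nabla f_1(x),\dots,\nabla f_m(x)),$$
whose zeros are the weakly efficient points. They showed that metric subregularity of $H_F$ yields local weak sharp efficiency of order two. They also proved that $H_F$ is metrically regular under monotonicity assumptions which cover strongly convex objectives of class $C^2$. Metric regularity also underlies the condition numbers for multiobjective problems studied in [4].

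For a single convex objective, the meaning of metric regularity is completely understood. It is equivalent to uniform quadratic growth, and also to the minimizer being a single-valued Lipschitz function of a linear perturbation (see [5,6], and [7,8] for nonconvex problems). Two examples in [3] show the obstacles to such a theorem for several objectives. Weak sharp efficiency does not imply subregularity [3, Example 4.1]. Moreover, the zeros of a convex hull map need not be isolated [3, Remark 3.2], so that its inverse cannot be expected to be single-valued.

One can still ask for a stable rule that moves a given point $x$, the *status quo*, to an efficient point which is no worse in any objective. The usual candidates meet known difficulties. Scalarizations of max type lead to parametric programs whose active gradients may be dependent, and the solutions of such programs need not be Lipschitz, even under strong convexity [9]. The multiobjective steepest descent direction is in general only Hölder continuous with exponent $1/2$ [10]. Fixed weighted sums ignore the status quo. They parametrize the efficient set of a strongly convex problem, by a diffeomorphism under smoothness and rank assumptions [11,12], but without the latter this set can be singular even for quadratic objectives [13].

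We show that the bargaining solution of Nash [14], which maximizes the product of the gains $f_i(x)-f_i(y)$, provides the missing counterpart of the scalar theorem. Let the objectives be convex on $\mathbb R^n$, with Lipschitz gradients near a weakly efficient point $\bar x$, and perturb all of them by the same linear function $\langle v,\cdot\rangle$. Our main result, Theorem 4.1, says that metric regularity of $H_F$ around $(\bar x,0)$ is equivalent to each of the following local properties:

- sharp efficiency of order two holds uniformly for the perturbed problems;
- the Nash bargaining solution is single-valued and Lipschitz in $(x,v)$;
- there are retractions onto the perturbed weakly efficient sets which are jointly Lipschitz in $(x,v)$.

The Lipschitz constant does not depend on $n$. The theorem applies to problems in which no weighted sum of the objectives is strictly convex, and it requires no independence of the gradients. The choice of the product matters: every other concave power mean of the gains is unstable on some metrically regular problem.

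Our model is the scalar theorem of Aragón Artacho and Geoffroy [6]. The Nash solution is the centre, in the sense of Huard [15], of the set of improvements of $x$, and the idea of measuring variations relative to the gains comes from interior-point theory [16,17]. Bargaining solutions are regarded as functions of a status quo in [18], and the Nash product is used to aggregate gradients in [19]. We are not aware of earlier work that relates their stability to metric regularity. The main new step is an alternative, Lemma 3.2, which takes the place of strong convexity.

Section 2 collects definitions and two elementary lemmata. Section 3 derives the consequences of metric regularity that we need. Section 4 contains the main theorem, its global version, the comparison with other scalarizations, and the extension to general ordering cones.

## 2 Preliminaries and Notations

We use the Euclidean norm, and $B(x,r)$ is the open ball with centre $x$ and radius $r$. Inequalities between vectors are componentwise, and $\Sigma$ is the unit simplex of $\mathbb R^m$.

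Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ and $0\in T(\bar x)$. The map $T$ is *metrically regular* around $(\bar x,0)$, with constant $k>0$, iff
$$d(x,T^{-1}(v))\le k\,d(v,T(x))\tag{1}$$
for all $(x,v)$ near $(\bar x,0)$. It is *metrically subregular* at $(\bar x,0)$ iff (1) holds for $v=0$ and $x$ near $\bar x$ (see [20]). We say that $T^{-1}$ admits a *Lipschitz retraction* around $(\bar x,0)$ iff there is a Lipschitz map $R$, defined on a neighbourhood of $(\bar x,0)$, such that
$$R(x,v)\in T^{-1}(v),\qquad\text{and}\qquad R(x,v)=x\ \text{ whenever }x\in T^{-1}(v).$$

Let $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ have convex differentiable components, and consider the problem
$$\min_{x\in\mathbb R^n}F(x).\tag{MOP}$$
A point $x$ is *weakly efficient*, $x\in\mathrm{WE}_F$, iff no $y$ satisfies $f_i(y)<f_i(x)$ for every $i$. For $\lambda\in\Sigma$, put $f^\lambda=\langle\lambda,F\rangle$, so that $H_F(x)=\{\nabla f^\lambda(x):\lambda\in\Sigma\}$. Then $\mathrm{WE}_F=H_F^{-1}(0)$ (see [3, Sect. 2]). More generally, the tilted function
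$$F_v=(f_1-\langle v,\cdot\rangle,\dots,f_m-\langle v,\cdot\rangle)$$
satisfies $\mathrm{WE}_{F_v}=H_F^{-1}(v)$. As in [3], we use the bifunction
$$\varphi(x,y)=\max_{\lambda\in\Sigma}\,\bigl(f^\lambda(y)-f^\lambda(x)\bigr).$$

**Definition 2.1** A point $\bar x\in\mathrm{WE}_F$ is *stably sharp efficient*, with constant $c>0$, iff there is $r>0$ such that
$$\varphi(x,y)\ge\langle q,y-x\rangle+c\|y-x\|^2,\qquad\forall x,y\in B(\bar x,r),\ \ \forall q\in H_F(x)\cap B(0,r).\tag{2}$$

In particular, (2) gives $\varphi(\bar x,y)\ge c\,d^2(y,\mathrm{WE}_F)$ near $\bar x$, which is local weak sharp efficiency of order two [3, Sect. 4].

**Definition 2.2** The set of *improvements* of $x$ and the set of *Nash bargaining solutions* with status quo $x$ are
$$Q_F(x)=\{y:F(y)\le F(x)\},\qquad N_F(x)=\operatorname*{argmax}_{y\in Q_F(x)}\ \prod_{i=1}^m\bigl(f_i(x)-f_i(y)\bigr).$$
The numbers $f_i(x)-f_i(y)$ are the *gains* at $y$. We write $N(x,v)=N_{F_v}(x)$.

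For $m=1$, the set $N(x,v)$ consists of the minimizers of $f_1-\langle v,\cdot\rangle$.

**Lemma 2.1** *Let $f$ be convex and differentiable on $\mathbb R^n$, and let $\nabla f$ be Lipschitz with constant $L$ on a ball containing $y$ and $z$. Then*
$$f(y)\le f(z)+\langle\nabla f(z),y-z\rangle+\tfrac L2\|y-z\|^2,\tag{3}$$
$$f(y+w)-f(y)\ge\langle\nabla f(z),w\rangle-\tfrac L2\|y-z\|^2,\qquad\forall w\in\mathbb R^n.\tag{4}$$

*Proof* Integration along the segment gives (3). To get (4), subtract (3) from $f(y+w)\ge f(z)+\langle\nabla f(z),y+w-z\rangle$. □

The next lemma records classical properties of the Nash solution.

**Lemma 2.2** *Let $G=(g_1,\dots,g_m)$ have convex differentiable components, and let $Q_G(x)$ be bounded. Then $\emptyset\ne N_G(x)\subset\mathrm{WE}_G$. Moreover:*

(i) *If $x\in\mathrm{WE}_G$, then $N_G(x)=Q_G(x)$.*

(ii) *If $x\notin\mathrm{WE}_G$ and $y\in N_G(x)$, then the gains $a_i=g_i(x)-g_i(y)$ are positive, and*
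$$\sum_{i=1}^m\frac{\nabla g_i(y)}{a_i}=0,\qquad\sum_{i=1}^m\frac{g_i(z)-g_i(y)}{a_i}\ge0,\quad\forall z\in\mathbb R^n.\tag{5}$$
*If all the gains at some point $z$ are at least $\gamma>0$, then $a_i\ge\gamma/m$ for every $i$.*

*Proof* The maximum is attained by compactness. If $x\in\mathrm{WE}_G$, the product vanishes on $Q_G(x)$, and every point of this set is weakly efficient. Otherwise the maximum is positive, and differentiating the logarithm of the product gives the equality in (5). Hence $y\in\mathrm{WE}_G$, and the inequality in (5) follows by convexity. Finally, (5) yields $0\le\sum_i(a_i-\gamma)/a_i$, that is, $\gamma\sum_i1/a_i\le m$. □

## 3 Regularity Properties of the Convex Hull of the Gradients

We shall work under the following assumption.

**(A)** The functions $f_i$ are convex and differentiable on $\mathbb R^n$, $\bar x\in\mathrm{WE}_F$, and the gradients $\nabla f_i$ are Lipschitz with constant $L>0$ on a ball $B(\bar x,r_0)$.

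Since $0\in H_F(\bar x)$, it follows that
$$d(v,H_F(x))\le\|v\|+L\|x-\bar x\|,\qquad\forall x\in B(\bar x,r_0).\tag{6}$$
The values of $H_F^{-1}$ are closed. Thus, metric regularity with constant $k$ has the following consequence. If $y$ is close to $\bar x$, $q\in H_F(y)$, and $q,q'$ are close to $0$, then there are $z\in B(\bar x,r_0)$ and $\lambda\in\Sigma$ such that
$$\nabla f^\lambda(z)=q',\qquad\|z-y\|\le k\|q'-q\|.\tag{7}$$

We also need nonlinear perturbations. Let $U$ be a ball centred at $\bar x$, and let $\varepsilon\ge0$. We call $G:\mathbb R^n\to\mathbb R^m$ an *$\varepsilon$-perturbation of $F_v$ on $U$* iff, for every $\lambda\in\Sigma$, the function $g^\lambda=\langle\lambda,G\rangle$ is convex and differentiable on $\mathbb R^n$, and $\|\nabla g^\lambda-\nabla f^\lambda+v\|\le\varepsilon$ on $U$.

**Lemma 3.1** *Assume (A), and let $\bar x$ be stably sharp efficient with constant $c$. For each ball $U$ centred at $\bar x$ there is $\delta>0$ with the following property. If $\|x-\bar x\|,\|v\|,\varepsilon<\delta$, and $G$ is an $\varepsilon$-perturbation of $F_v$ on $U$, then*
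$$c\|y-x\|\le d(v,H_F(x))+\varepsilon,\qquad\forall y\in Q_G(x).$$

*Proof* Decrease $r$ in (2) so that $B(\bar x,r)\subset U$. Let $q$ be the point of $H_F(x)$ nearest to $v$. By (6), $\|q\|<r$ if $\delta$ is small. For $y\in Q_G(x)\cap B(\bar x,r)$, we have
$$\langle q,y-x\rangle+c\|y-x\|^2\le\varphi(x,y)\le\langle v,y-x\rangle+\varepsilon\|y-x\|,$$
which gives the estimate. For small $\delta$, it follows that $Q_G(x)\cap B(\bar x,r)\subset B(\bar x,r/2)$. Since $Q_G(x)$ is convex and contains $x$, it has no points outside $B(\bar x,r)$. □

**Theorem 3.1** *Under (A), the following are equivalent:*

(i) *$H_F$ is metrically regular around $(\bar x,0)$;*

(ii) *$\bar x$ is stably sharp efficient.*

*If (i) holds with constant $k$, then (ii) holds with $c=1/(2Lk^2)$. If $F$ is of class $C^2$ near $\bar x$, both conditions are equivalent to the following one:*

(iii) *$\langle\nabla^2f^\lambda(\bar x)u,u\rangle>0$ for every $\lambda\in\Sigma$ with $\nabla f^\lambda(\bar x)=0$, and every $u\ne0$ with $\max_i\langle\nabla f_i(\bar x),u\rangle\le0$.*

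*Proof* (i) ⇒ (ii). Let $x,y$ be close to $\bar x$, and let $q\in H_F(x)$ be close to $0$. Put $w=y-x$ and $\theta=1/(Lk^2)$. By (7), there are $z$ and $\lambda$ with $\nabla f^\lambda(z)=q+\theta w$ and $\|z-x\|\le k\theta\|w\|$. By (4),
$$\varphi(x,y)\ge f^\lambda(x+w)-f^\lambda(x)\ge\langle q+\theta w,w\rangle-\tfrac L2k^2\theta^2\|w\|^2=\langle q,w\rangle+\tfrac\theta2\|w\|^2.$$

(ii) ⇒ (i). Apply Lemma 3.1 with $G=F_v$ and $\varepsilon=0$. By Lemma 2.2, the set $Q_{F_v}(x)$ meets $H_F^{-1}(v)$. Hence (1) holds with $k=1/c$.

(ii) ⇒ (iii). Suppose that $\lambda$ and $u$ violate (iii). The Hessian is positive semidefinite, so $\nabla^2f^\lambda(\bar x)u=0$. For $x_t=\bar x-tu$ and $t\downarrow0$, we get $q_t=\nabla f^\lambda(x_t)=o(t)$. By convexity, $F(x_t)\ge F(\bar x)$. Thus (2) gives
$$0\ge\varphi(x_t,\bar x)\ge t\langle q_t,u\rangle+ct^2\|u\|^2,$$
which is false for small $t$.

(iii) ⇒ (ii). If (ii) fails, there are $x_j\to\bar x$, nonzero $w_j\to0$, and $\lambda_j\in\Sigma$, such that $q_j=\nabla f^{\lambda_j}(x_j)\to0$ and
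$$\varphi(x_j,x_j+w_j)<\langle q_j,w_j\rangle+\|w_j\|^2/j.$$
We may assume that $\lambda_j\to\lambda$ and $w_j/\|w_j\|\to u$. Then $\nabla f^\lambda(\bar x)=0$. The left-hand side is at least $\langle\nabla f_i(x_j),w_j\rangle$, so $\langle\nabla f_i(\bar x),u\rangle\le0$ for every $i$. It is also at least $f^{\lambda_j}(x_j+w_j)-f^{\lambda_j}(x_j)$, so Taylor's formula gives $\langle\nabla^2f^\lambda(\bar x)u,u\rangle\le0$. This contradicts (iii). □

*Example 3.1* Let $F:\mathbb R^2\to\mathbb R^3$ be given by
$$F(y)=(y_2^2/2,\ y_2+y_1,\ y_2-y_1).$$
Then $\mathrm{WE}_F=\{y:y_2\le0\}$. At $\bar x=0$, the only weight to be tested in (iii) is $\lambda=(1,0,0)$, and the directions to be tested satisfy $u_2\le-|u_1|$. Hence $H_F$ is metrically regular around $(0,0)$. Yet every weighted sum $f^\lambda$ is affine in $y_1$, and an arbitrarily small tilt makes it unbounded below.

Thus, regularity does not provide curvature in every direction. The next lemma shows what it does provide. In each direction, some nearly stationary weighted sum has either a definite slope or a definite curvature. Dividing $F$ by $L$ and increasing $k$, we can always arrange that $L=1\le k$.

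**Lemma 3.2** *Assume (A) with $L=1$, and let $H_F$ be metrically regular around $(\bar x,0)$ with constant $k\ge1$. There is $\delta>0$ with the following property. If $v\in H_F(y)$, $\sigma>0$, and $\|y-\bar x\|,\|v\|,\|w\|,\sigma<\delta$, then some $\lambda\in\Sigma$ satisfies $\|\nabla f^\lambda(y)-v\|\le\sigma+\|w\|$ and at least one of the inequalities*
$$\langle\nabla f^\lambda(y)-v,w\rangle\ge\frac{\sigma\|w\|}{16k^2},\qquad f^\lambda(y+w)-f^\lambda(y)-\langle\nabla f^\lambda(y),w\rangle\ge\frac{\|w\|^2}{8k^2}.\tag{8}$$

*Proof* We may assume $w\ne0$. Let $q$ be the projection of $\sigma w/\|w\|$ onto the compact convex set $H_F(y)-v$, and put $w'=w-\|w\|q/\sigma$. Then
$$\langle q-\tilde q,w'\rangle\ge0,\qquad\forall\tilde q\in H_F(y)-v.\tag{9}$$
The choice $\tilde q=0$ gives $\langle q,w\rangle\ge\|w\|\,\|q\|^2/\sigma$, and hence $\|q\|\le\sigma$. If $\|q\|\ge\sigma/(4k)$, any $\lambda$ with $\nabla f^\lambda(y)-v=q$ satisfies the first inequality in (8), and we are done.

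Otherwise, $\|w-w'\|\le\|w\|/(4k)$. Put $\theta=1/(2k^2)$. By (7), there are $z$ and $\lambda$ such that
$$\nabla f^\lambda(z)=v+q+\theta w,\qquad\|z-y\|\le k\theta\|w\|.$$
Let $\tilde q=\nabla f^\lambda(y)-v$, and
$$\xi=\nabla f^\lambda(z)-\nabla f^\lambda(y)=q-\tilde q+\theta w.$$
Since $\|\xi\|\le k\theta\|w\|$, we have $\|q-\tilde q\|\le2k\theta\|w\|\le\|w\|$. In particular, $\|\tilde q\|\le\sigma+\|w\|$. By (9),
$$\langle\xi,w\rangle\ge\theta\|w\|^2+\langle q-\tilde q,w-w'\rangle\ge\tfrac\theta2\|w\|^2.$$
Finally, (4) gives
$$f^\lambda(y+w)-f^\lambda(y)-\langle\nabla f^\lambda(y),w\rangle\ge\langle\xi,w\rangle-\tfrac12k^2\theta^2\|w\|^2\ge\tfrac\theta4\|w\|^2,$$
which is the second inequality in (8). □

## 4 Application: Lipschitz Stability of the Nash Bargaining Solution

The optimality conditions of two Nash solutions control exactly the two quantities in (8). This rests on the following computation.

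**Lemma 4.1** *Let $a,b\in\mathbb R^m$ have positive components. Let $\Delta,D\in\mathbb R^m$ and $\eta\in\mathbb R$ satisfy*
$$\sum_i\frac{\Delta_i}{a_i}=\sum_i\frac{D_i}{a_i},\qquad\sum_i\frac{\Delta_i-\eta}{b_i}\le0,$$
*and put $E=b-a+\Delta$. Then*
$$\sum_i\left(\frac{D_i}{a_i}+\frac{\Delta_i^2}{2a_ib_i}\right)\le\sum_i\left(\frac\eta{b_i}+\frac{E_i^2}{2a_ib_i}\right).\tag{10}$$

*Proof* It suffices to sum the inequalities
$$\frac{\Delta_i}{b_i}-\frac{\Delta_i}{a_i}=\frac{\Delta_i(\Delta_i-E_i)}{a_ib_i}\ge\frac{\Delta_i^2-E_i^2}{2a_ib_i}.\qquad\square$$

Metric regularity involves only tilts common to all objectives. Nevertheless, it yields an estimate for nonlinear perturbations, which remains uniform as the status quo approaches the efficient set.

**Proposition 4.1** *Assume (A), and let $H_F$ be metrically regular around $(\bar x,0)$ with constant $k$. There is $K$, depending only on $m$, $L$ and $k$, with the following property. For each ball $U$ centred at $\bar x$ there is $\delta>0$ such that, if $\|x-\bar x\|,\|v\|,\varepsilon<\delta$ and $G$ is an $\varepsilon$-perturbation of $F_v$ on $U$, then $N(x,v)$ and $N_G(x)$ are nonempty, and*
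$$\|y-y'\|\le K\varepsilon,\qquad\forall y\in N(x,v),\ \forall y'\in N_G(x).$$

*Proof* Dividing $F$, $G$, $v$ and $\varepsilon$ by $L$ does not change the Nash solutions, so we assume $L=1\le k$. The letter $C$ denotes positive constants depending only on $m$ and $k$. Put $\sigma=d(v,H_F(x))$.

By Theorem 3.1 and Lemmata 3.1 and 2.2, both sets are nonempty, and
$$\|y-x\|\le2k^2\sigma,\qquad\|y'-x\|\le2k^2(\sigma+\varepsilon).$$
This proves the assertion when $\sigma\le4\varepsilon$. From now on, let $\sigma>4\varepsilon$, and put $w=y'-y$. Then
$$\|y-x\|,\ \|y'-x\|,\ \|w\|\le C\sigma.\tag{11}$$
By (6), if $\delta$ is small, all points used below lie in $U\cap B(\bar x,r_0)$, and Lemma 3.2 applies to $y$, $v$, $w$ and $\sigma$. Define
$$a=F_v(x)-F_v(y),\qquad b=G(x)-G(y'),\qquad\Delta=F_v(y')-F_v(y),$$
$$D_i=f_i(y')-f_i(y)-\langle\nabla f_i(y),w\rangle\ge0.$$

*Step 1: lower bound for the gains.* Let $q$ be the element of least norm in $H_F(x)-v$. Then $\|q\|=\sigma$, and $\langle\nabla f^\lambda(x)-v,q\rangle\ge\sigma^2$ for all $\lambda\in\Sigma$. By (3),
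$$\langle\lambda,F_v(x)-F_v(x-q)\rangle\ge\frac{\sigma^2}2,\qquad\langle\lambda,G(x)-G(x-q)\rangle\ge\frac{\sigma^2}2-\varepsilon\sigma\ge\frac{\sigma^2}4.\tag{12}$$
Thus $x$ is weakly efficient for neither problem, and Lemma 2.2 gives
$$a_i,\ b_i\ge\frac{\sigma^2}{4m},\qquad i=1,\dots,m.\tag{13}$$

*Step 2: upper bound in (10).* The equality in (5), for $F_v$, shows that $\sum_i\Delta_i/a_i=\sum_iD_i/a_i$. The inequality in (5), for $G$, shows that $\sum_i(g_i(y')-g_i(y))/b_i\le0$. Since $g_i(y')-g_i(y)\ge\Delta_i-\varepsilon\|w\|$, Lemma 4.1 applies with $\eta=\varepsilon\|w\|$. Here $E=(G-F_v)(x)-(G-F_v)(y')$, so (11) gives
$$|\langle\lambda,E\rangle|\le C\varepsilon\sigma,\qquad\forall\lambda\in\Sigma.\tag{14}$$
By (13) and (14), the right-hand side of (10) is at most $C(\varepsilon\|w\|+\varepsilon^2)/\sigma^2$.

*Step 3: lower bound in (10).* Let $\lambda$ be given by Lemma 3.2. By (3) and (11),
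$$0<\langle\lambda,a\rangle\le(\sigma+\|w\|)\|x-y\|+\tfrac12\|x-y\|^2\le C\sigma^2.$$
By convexity, $\langle\lambda,\Delta\rangle\ge\langle\nabla f^\lambda(y)-v,w\rangle$. Therefore, (8) implies that
$$\frac{\langle\lambda,\Delta\rangle}{\langle\lambda,a\rangle}\ge\frac{\|w\|}{C\sigma}\qquad\text{or}\qquad\frac{\langle\lambda,D\rangle}{\langle\lambda,a\rangle}\ge\frac{\|w\|^2}{C\sigma^2}.\tag{15}$$
In the second case, $D_i/a_i\ge\|w\|^2/(C\sigma^2)$ for some $i$. In the first case, $\Delta_i/a_i\ge\|w\|/(C\sigma)$ for some $i$. For this index $\Delta_i\ge0$, so (13), (14) and $\varepsilon<\sigma$ give $b_i\le a_i+|E_i|\le Ca_i$. Hence $\Delta_i^2/(2a_ib_i)\ge\|w\|^2/(C\sigma^2)$.

All terms on the left-hand side of (10) are nonnegative, so in both cases their sum is at least $\|w\|^2/(C\sigma^2)$. Comparing with Step 2, we obtain
$$\|w\|^2\le C(\varepsilon\|w\|+\varepsilon^2),$$
and thus $\|w\|\le C\varepsilon$. □

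We can now prove the main result.

**Theorem 4.1** *Under (A), the following are equivalent:*

(i) *$H_F$ is metrically regular around $(\bar x,0)$;*

(ii) *$\bar x$ is stably sharp efficient;*

(iii) *the Nash bargaining solution $N$ is single-valued and Lipschitz on a neighbourhood of $(\bar x,0)$;*

(iv) *$H_F^{-1}$ admits a Lipschitz retraction around $(\bar x,0)$.*

*In this case, $N$ itself is such a retraction. If (i) holds with constant $k$, then $N$ has a Lipschitz constant near $(\bar x,0)$ which depends only on $m$, $L$ and $k$.*

*Proof* The equivalence of (i) and (ii) is part of Theorem 3.1.

(i) ⇒ (iii). Let $(x,v)$ and $(x',v')$ be close to $(\bar x,0)$, and put $G=F_{v'}(\cdot+x'-x)$. This is an $\varepsilon$-perturbation of $F_v$ on $B(\bar x,r_0/2)$, with $\varepsilon=L\|x-x'\|+\|v-v'\|$. Moreover, $N(x',v')=N_G(x)+x'-x$. By Proposition 4.1, these sets and $N(x,v)$ are nonempty, and
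$$\|y-y'\|\le(1+KL)\|x-x'\|+K\|v-v'\|$$
for all $y\in N(x,v)$ and $y'\in N(x',v')$. Taking $(x',v')=(x,v)$ shows that $N$ is single-valued.

(iii) ⇒ (iv). The proof of Lemma 2.2 shows that $N(x,v)\in H_F^{-1}(v)$, and that $x$ is a Nash solution whenever $x\in H_F^{-1}(v)$.

(iv) ⇒ (i). Let $R$ be a retraction with Lipschitz constant $K'$. For $(x,v)$ close to $(\bar x,0)$, let $q$ be the point of $H_F(x)$ nearest to $v$. By (6), $(x,q)$ lies in the domain of $R$. Since $R(x,q)=x$,
$$d(x,H_F^{-1}(v))\le\|R(x,q)-R(x,v)\|\le K'\,d(v,H_F(x)).\qquad\square$$

In particular, through every point $(v,x)$ of the graph of $H_F^{-1}$ near $(0,\bar x)$ there passes the Lipschitz selection $N(x,\cdot)$. For objectives of class $C^2$, all four properties can be tested at the single point $\bar x$, by Theorem 3.1 (iii).

The result has a global version, in which the status quo is arbitrary.

**Corollary 4.1** *Let the $f_i$ be convex on $\mathbb R^n$ with locally Lipschitz gradients, and let $\mathrm{WE}_F\ne\emptyset$. Then $H_F$ is metrically regular around $(\bar x,0)$ for every $\bar x\in\mathrm{WE}_F$ if and only if $N$ is single-valued and Lipschitz near $(x_0,0)$ for every $x_0\in\mathbb R^n$. In this case, $N_F$ is a locally Lipschitz retraction of $\mathbb R^n$ onto $\mathrm{WE}_F$, and $F\circ N_F\le F$.*

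*Proof* By Theorem 4.1, it only remains to assume regularity and to consider $x_0\notin\mathrm{WE}_F$. By Lemma 3.1, $Q_F(z)=\{z\}$ for every $z\in\mathrm{WE}_F$.

The sets $Q_{F_v}(x)$ are uniformly bounded for $(x,v)$ near $(x_0,0)$. Otherwise, there would be points $y_j$ with $\|y_j\|\to\infty$ and $f_i(y_j)\le o(\|y_j\|)$ for every $i$. By convexity, a cluster point $u$ of $y_j/\|y_j\|$ would satisfy $z+u\in Q_F(z)$ for all $z$, which is impossible.

Take $\bar x\in N(x_0,0)$. By strict concavity of the logarithm, $F$ is constant on $N(x_0,0)$, so this set reduces to $\bar x$. The gains at $\bar x$ are positive, and hence $\bar x\in Q_{F_v}(x)$ for $(x,v)$ near $(x_0,0)$. Consequently, every cluster point of Nash solutions as $(x,v)\to(x_0,0)$ belongs to $N(x_0,0)$. Thus these solutions tend to $\bar x$, and their gains stay between two positive constants.

Let $y\in N(x,v)$ and $y'\in N(x',v')$, with both parameters close to $(x_0,0)$. Put $w=y'-y$ and $\varepsilon=\|x-x'\|+\|v-v'\|$. Define $a$, $\Delta$ and $D$ as in Proposition 4.1, and let $b=F_{v'}(x')-F_{v'}(y')$. By (5), Lemma 4.1 applies with $\eta=\varepsilon\|w\|$, and $\|E\|\le C\varepsilon$, where $C$ now depends on $F$ and $x_0$. Lemma 3.2 at $\bar x$, applied to $F/L$ with a fixed small $\sigma$, provides an index $i$ such that $\Delta_i\ge\|w\|/C$ or $D_i\ge\|w\|^2/C$. Hence (10) again gives $\|w\|^2\le C(\varepsilon\|w\|+\varepsilon^2)$, and the assertion follows. □

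The next example shows that neither convexity nor the Lipschitz continuity of the gradients can be dropped from Theorem 4.1, and that regularity cannot be replaced by subregularity.

*Example 4.1* (a) For $F(x)=(x^2/2,-x^2/2)$ on $\mathbb R$, we have $H_F(x)=[-|x|,|x|]$, and (1) holds with $k=1$. For $v\ne0$, the set $H_F^{-1}(v)=\{x:|x|\ge|v|\}$ consists of two disjoint half-lines. Hence there is not even a continuous retraction around $(0,0)$.

(b) Let $\chi$ be smooth and compactly supported on $\mathbb R$, with $\chi(0)=0$ and $\chi'(0)=1$. Put $\psi(s,t)=s^4\chi(t/s^2)$ for $s\ne0$, and $\psi(0,t)=0$. This function is of class $C^1$. Away from the origin it is smooth, with $|\psi_{ss}|\le Cs^2$, $|\psi_{st}|\le C|s|$ and $|\psi_{tt}|\le C$. For small $\gamma>0$, the function $h=s^4+t^2+\gamma\psi$ therefore has a locally Lipschitz gradient, and $h-(s^4+t^2)/2$ is convex. Its conjugate $g$ is finite, convex and differentiable, with $\nabla g=(\nabla h)^{-1}$. For $F(y)=(g(y)+y_1,\ g(y)-y_1)$, we get
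$$H_F^{-1}(v)=\nabla h\bigl(v+[-1,1]\times\{0\}\bigr),$$
so $H_F$ is metrically regular around $(0,0)$. However, $\mathrm{WE}_F$ is the cusp $\{(4s^3,\gamma s^2):|s|\le1\}$. The points with parameters $\pm s$ are at distance $8|s|^3$, while every path joining them in $\mathrm{WE}_F$ has length at least $2\gamma s^2$. Thus no Lipschitz retraction exists.

(c) For $F(y)=(y_1^2/2,y_2^2/2)$, the set $\mathrm{WE}_F$ is the union of the two axes. Since $d(0,H_F(x))=|x_1x_2|/\|x\|$ for $x\ne0$, the map $H_F$ is metrically subregular at $(0,0)$. But $N_F(x)$ is the segment $[-x,x]$ for every $x$ on the axes.

We now turn to other scalarizations. For $p\in[-\infty,1]$, let $M_p$ be the power mean
$$M_p(a)=\Bigl(\frac1m\sum_{i=1}^ma_i^p\Bigr)^{1/p},$$
extended by continuity to $\mathbb R^m_+$. Here $M_0$ is the geometric mean and $M_{-\infty}$ is the minimum. These are the concave power means. Put
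$$S_p(x,v)=\operatorname*{argmax}_{y\in Q_{F_v}(x)}M_p\bigl(F_v(x)-F_v(y)\bigr).$$
Then $S_0=N$, and $S_1$ is Benson's scalarization [21]. The rule $S_{-\infty}$ is of Pascoletti–Serafini type [22], and for $v=0$ it minimizes $\varphi(x,\cdot)$.

**Theorem 4.2** *Let $p\in[-\infty,1]$ and $p\ne0$. There is $F:\mathbb R^2\to\mathbb R^3$, whose components are convex polynomials of degree at most two, such that $H_F$ is metrically regular around $(0,0)$ and no selection of $S_p$ is Lipschitz near $(0,0)$.*

*Proof* In each case we specify $F$, and suppose that $y(x,v)$ is a selection with Lipschitz constant $K\ge1$.

*Case $p<0$.* Take $F$ from Example 3.1. Let $x=(0,t)$ and $v=(\varepsilon,0)$, with $t>0$ and $|\varepsilon|$ small. Then $v\notin H_F(x)$, so the gains at $y=y(x,v)$ are positive. They are
$$a_1=\tfrac12(t^2-y_2^2)+\varepsilon y_1,\qquad a_2=t-y_2-(1-\varepsilon)y_1,\qquad a_3=t-y_2+(1+\varepsilon)y_1.$$
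By optimality, $\nabla f^\lambda(y)=v$ for some $\lambda\in\Sigma$. For finite $p$, the weight $\lambda_i$ is proportional to $a_i^{p-1}$. For $p=-\infty$, it vanishes unless $a_i$ is a smallest gain. In particular, $\lambda_2-\lambda_3=\varepsilon$, and $y_2\le0$ when $\varepsilon=0$.

Let $p=-\infty$. Then $a_2\le a_1$ for $\varepsilon>0$, and $a_3\le a_1$ for $\varepsilon<0$. By continuity, both inequalities hold at $\varepsilon=0$. This gives $2t\le a_2+a_3\le2a_1\le t^2$, which is false for small $t$.

Let $p$ be finite. At $\varepsilon=0$, we have $a_2=a_3$, and so $y_1=0$. At $\varepsilon=t/(4K)$, the Lipschitz bound therefore gives $|y_1|\le t/4$ and $y_2\le t/4$. Hence $a_1\le t^2$ and $a_2\ge t/2$, and
$$\frac t{4K}=\lambda_2-\lambda_3\le\frac{\lambda_2}{\lambda_1}=\Bigl(\frac{a_1}{a_2}\Bigr)^{1-p}\le(2t)^{1-p}.$$
This is again false for small $t$.

*Case $0<p\le1$.* Take $F(y)=(\|y\|^2/2,\ \|y\|^2,\ \|y\|^2+y_2)$, which satisfies Theorem 3.1 (iii) at the origin. Put $u=(0,1)$, $x=tu$, $v=t\xi$ and $y=tz$, where $\|\xi\|\le1$. The gains are
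$$a_1=t^2\Bigl(\frac{1-\|z\|^2}2+\langle\xi,z-u\rangle\Bigr),\qquad a_2=t^2\bigl(1-\|z\|^2+\langle\xi,z-u\rangle\bigr),\qquad a_3=a_2+t(1-z_2).$$
The conditions $a_1,a_2\ge0$ say that $z$ lies in the two closed discs with centres $\xi$ and $\xi/2$ whose boundaries pass through $u$. Their intersection has a unique lowest point $\zeta(\xi)$, at which also $a_3\ge0$. As $t\downarrow0$, the term $a_3^p$ dominates the sum $\sum_ia_i^p$. Comparison with $\zeta(\xi)$ shows that every cluster point of $y(tu,t\xi)/t$ is a lowest point of the intersection. Hence $y(tu,t\xi)/t\to\zeta(\xi)$, and $\zeta$ is Lipschitz with constant $K$.

For small $s>0$ and $\rho\in\{s,s/2\}$, put
$$z^\rho=\bigl(\rho,-\sqrt{1-\rho^2}\bigr),\qquad\xi^\rho=\Bigl(s,\ \frac{s\rho}{1+\sqrt{1-\rho^2}}\Bigr).$$
Since $\|z^\rho\|=1$ and $\langle\xi^\rho,z^\rho-u\rangle=0$, the point $z^\rho$ lies on both circles associated with $\xi^\rho$. It also lies directly below one of the two centres. Thus $\zeta(\xi^\rho)=z^\rho$. But $\|z^s-z^{s/2}\|\ge s/2$, while $\|\xi^s-\xi^{s/2}\|\le s^2$. This contradicts the Lipschitz bound. □

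The distinguishing feature of the Nash product is that its negative logarithm is a self-concordant barrier for $\mathbb R^m_+$. This observation leads to a theorem for general orders.

Let $\mathcal K\subset\mathbb R^m$ be a closed, convex, pointed cone, and let $e\in\operatorname{int}\mathcal K$. Replace the simplex by the compact convex set
$$\Sigma=\{\lambda\in\mathcal K^*:\langle\lambda,e\rangle=1\},$$
where $\mathcal K^*$ is the dual cone. Define $H_F$ and $\varphi$ through the functions $f^\lambda$, as before. Define $Q_F$ and $\mathrm{WE}_F$ through the order induced by $\mathcal K$, so that $\mathrm{WE}_F=H_F^{-1}(0)$ still holds. Assumption (A) now refers to all $f^\lambda$ with $\lambda\in\Sigma$.

Every such cone has a self-concordant barrier $\beta$, with some parameter $\nu$ [16, Sect. 2.5]. This is a $C^3$ function on $\operatorname{int}\mathcal K$, with positive definite Hessian, which tends to $+\infty$ at the boundary. Put $\|h\|_a=\langle\nabla^2\beta(a)h,h\rangle^{1/2}$. For $a,b\in\operatorname{int}\mathcal K$ and $\rho=\|b-a\|_a$, we use the following facts [17, Theorems 4.1.5–4.1.7 and 4.2.4]:

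- (B1) $a+h\in\mathcal K$ whenever $\|h\|_a\le1$;
- (B2) $\|h\|_b\le\|h\|_a/(1-\rho)$ for all $h$, if $\rho<1$;
- (B3) $\langle\nabla\beta(b)-\nabla\beta(a),b-a\rangle\ge\rho^2/(1+\rho)$;
- (B4) $\langle\nabla\beta(a),b-a\rangle\le\nu$.

For $x\notin\mathrm{WE}_F$, let $N_F(x)$ be the set of minimizers of $y\mapsto\beta(F(x)-F(y))$. For $x\in\mathrm{WE}_F$, let $N_F(x)=Q_F(x)$.

**Theorem 4.3** *With these definitions, and under (A), conditions (i)–(iv) of Theorem 4.1 are equivalent. When they hold, $N$ has a Lipschitz constant near $(\bar x,0)$ which depends only on $\nu$, $L$ and $k$.*

*Proof* Let $a\in\operatorname{int}\mathcal K$ and $\mu=-\nabla\beta(a)$. Since $\mathcal K$ is a cone, (B4) gives $\mu\in\mathcal K^*$ and $\langle\mu,a\rangle\le\nu$. Taking $b=a+th$ in (B3) and letting $t\to\infty$ gives the first of the inequalities below. The second follows from (B1):
$$\|h\|_a\le\langle\mu,h\rangle\quad(h\in\mathcal K),\qquad\langle\lambda,h\rangle\le\langle\lambda,a\rangle\|h\|_a\quad(h\in\mathbb R^m,\ \lambda\in\mathcal K^*).\tag{16}$$
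In particular, $\mu\ne0$.

If $x\notin\mathrm{WE}_G$ and $Q_G(x)$ is bounded, the barrier attains its minimum. Any minimizer $y$, with $a=G(x)-G(y)$, is a stationary point of the convex function $\langle\mu,G\rangle$. It therefore minimizes this function and is weakly efficient. This replaces Lemma 2.2. Lemmata 3.1 and 3.2, and the equivalence of (i) and (ii) in Theorem 3.1, otherwise use only the family $\{f^\lambda\}_{\lambda\in\Sigma}$, and their proofs are unchanged. Hence it suffices to prove Proposition 4.1 in the present setting.

We keep the notation of its proof, with $\sigma>4\varepsilon$ and constants depending on $\nu$ and $k$. Relations (11), (12), (14) and (15) remain valid, and $D\in\mathcal K$. Put $\mu=-\nabla\beta(a)$, $\mu'=-\nabla\beta(b)$ and $\rho=\|b-a\|_a$. By (12) and the minimality just noted,
$$\langle\mu,e\rangle,\ \langle\mu',e\rangle\le4\nu/\sigma^2.$$
By (14), both vectors $C\varepsilon\sigma e\pm E$ lie in $\mathcal K$. Together with (16), this gives
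$$\|E\|_a,\ |\langle\mu,E\rangle|,\ |\langle\mu',E\rangle|\le C\varepsilon/\sigma.$$
Optimality gives $\langle\mu,\Delta\rangle=\langle\mu,D\rangle$ and $\langle\mu',\Delta\rangle\le\varepsilon\|w\|\langle\mu',e\rangle$. Since $\Delta=a-b+E$, it follows from (B3) that
$$\langle\mu,D\rangle+\frac{\rho^2}{1+\rho}\le\frac{C\varepsilon\|w\|}{\sigma^2}+\langle\mu-\mu',E\rangle.\tag{17}$$

The right-hand side of (17) is at most $C\varepsilon/\sigma$. If $\rho>1/2$, we get $\sigma\le C\varepsilon$, and (11) completes the proof. If $\rho\le1/2$, integration of the Hessian along $[a,b]$ and (B2) yield
$$\langle\mu-\mu',E\rangle\le4\rho\|E\|_a\le\tfrac13\rho^2+12\|E\|_a^2.$$
Now (16), (17) and $\|\Delta\|_a\le\rho+\|E\|_a$ give
$$\|D\|_a+\|\Delta\|_a^2\le C(\varepsilon\|w\|+\varepsilon^2)/\sigma^2.$$
By (15) and (16), the left-hand side is at least $\|w\|^2/(C\sigma^2)$. Thus $\|w\|\le C\varepsilon$. □

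For the orthant, Theorem 4.3 covers the Nash products with arbitrary positive exponents. For the cone of positive semidefinite matrices, it covers the rule that maximizes $\det(F(x)-F(y))$ over the improvements of $x$.

## 5 Conclusions

For unconstrained convex problems with locally Lipschitz gradients, metric regularity of the convex hull of the gradients has the same meaning as in scalar optimization. It is equivalent to stable quadratic growth, and to the single-valuedness and Lipschitz continuity of a canonical solution. That solution is the Nash bargaining solution, or the analytic centre of the improvements when the order is given by a general cone. No other concave power mean of the gains can take its place for all such problems.

Our results do not cover constraints or nonconvex objectives. Under the weaker assumption of metric subregularity, the Nash solution need not be single-valued. We leave open whether some other rule then gives a Lipschitz retraction onto the weakly efficient set that increases no objective.
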